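\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{{\bm x}}
\newcommand{\zz}{{\bm z}}
\newcommand{\nn}{{\bm n}}
\newcommand{\ee}{{\bm e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Error estimates and exponential convergence of neural networks for a Hele-Shaw free boundary problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unknown of a free boundary problem is a shape, so a small training loss is useful only if it forces the computed shape to be near a true one. Zhao, Hao and Hu introduced a neural network method for a modified Hele-Shaw problem and showed that a network within $\delta$ of a free boundary has loss $O(\delta^{1/8})$. In this paper, we prove that the computed boundaries themselves converge. If a network is bounded in $C^{1,\alpha}$ and bounded away from zero, and if its loss $J$ and the kernel regularization $\tau$ are small, then it lies within $C(\sqrt J+\tau)^\gamma$ of a true free boundary in $H^2$. Neither existence nor nondegeneracy of a solution is assumed. At the unit circle the optimal exponent $\gamma$ is $1/3$ at every symmetry-breaking bifurcation point, $1/2$ at the fold, and $1$ otherwise. It is also $1$ on the bifurcating branches near their onset. Moreover, we improve the loss bound to the optimal $O(\delta^2)$ and show that, for smooth activations, minimizers converge exponentially fast in the width. For cosine networks with fixed frequencies, we prove that stochastic gradient descent locally attains this accuracy.
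\end{abstract}
\maketitle

\section{Introduction}

Free boundary problems with surface tension describe viscous fingering, tumor growth and many other interfacial phenomena \cite{ST,FR}. Their steady states form numerous branches, few of which are known explicitly. Boundary integral methods are well suited to computing them, since they reduce the problem to an equation for the interface alone. Error analyses of such methods for evolving interfaces can be found in \cite{HHLS,ZhangHH}.

Zhao, Hao and Hu \cite{ZHH} combined this approach with machine learning for a modified Hele-Shaw problem. They represent the boundary $r=\rho(\theta)$ by a network with one hidden layer, smooth the singular kernels at a scale $\tau$, and minimize the mean square residual $J_\tau(\rho)$ of the integral equation. Their convergence theorem \cite[Theorem 4.1]{ZHH} produces a network with $J_\tau(\rho)\le K\delta^{1/8}$. It is obtained by approximating a true boundary to within $\delta$ in $C^3$ and choosing $\tau=\delta^{1/8}$. To our knowledge, this is still the best result for the method. It leaves three questions open:
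\begin{itemize}
\item[1)] whether a network with small loss is close to a free boundary, in particular at the bifurcation points that the method is designed to explore;
\item[2)] what the true rates are, in terms of $\delta$, $\tau$ and the width $N$;
\item[3)] whether training finds a free boundary, since \cite[Theorem 5.1]{ZHH} controls only the gradient of the loss.
\end{itemize}
The first question is not a formality: circles shrinking to a point also have loss tending to zero (Remark \ref{collapse}).

Bounds on the error of a network by its loss are available for linear PDEs \cite{SZK,FuRo}, and for nonlinear problems under a local inf-sup condition \cite{CDG}. Networks for linear boundary integral equations on a given boundary are analyzed in \cite{BINet,LLLJ}. These results do not apply here. The integral operators depend on the unknown curve, and the linearization always has a kernel, which grows at bifurcation points. In addition, periodicity is only penalized, so the curve drawn by a network need not be closed.

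We answer the first two questions for the loss of \cite{ZHH} as it stands. Theorem \ref{main1} gives
\[
\dist_{H^2}(\rho,\{\text{free boundaries}\})\le C\big(J_\tau(\rho)^{1/2}+\tau\big)^{\gamma}
\]
with constants independent of the width and of $\tau$. No bound on the curvature of $\rho$ is assumed. Corollary \ref{sharp} identifies the best exponent at the circles and on the symmetry-breaking branches near their onset. Theorem \ref{main2} replaces $\delta^{1/8}$ by $\delta^2$, attains it with $O(\ln(1/\delta))$ neurons for smooth activations, and deduces exponential convergence of minimizers. Theorem \ref{sgd} gives a local answer to the third question for cosine networks.

The central step is to invert the regularized double layer operator uniformly in $\tau$ on curves that have a gap. The other tools are classical. We apply {\L}ojasiewicz's inequality after a finite-dimensional reduction, following Simon \cite{Simon}, and prove analyticity by Angenent's parameter trick \cite{Ang}. Polynomials are emulated by networks as in \cite{Mhaskar,Pinkus}. For Galerkin methods, approximation near folds and bifurcation points was studied by Brezzi, Rappaz and Raviart \cite{BRR}. The sharp exponents require a bifurcation coefficient to be nonzero. We compute it by a higher order expansion, of the kind used for a tumor model in \cite{ZS}, and show that it is nonzero by Siegel's transcendence theorem \cite{Siegel}.

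\section{The free boundary problem and its stability}
\subsection{The model problem}
Given $\mu,\beta>0$, the stationary problem of \cite{ZHH} asks for a domain $\Omega\subset\mathbb R^2$ and a pressure $\sigma$ with
\begin{equation}\label{model}
\Delta\sigma=\sigma\ \text{ in }\Omega,\qquad \sigma=\mu+\kappa,\quad \frac{\p\sigma}{\p\nn}=\beta\ \text{ on }\p\Omega ,
\end{equation}
where $\kappa$ is the curvature and $\nn$ is the outward normal. As in \cite{ZHH}, the domains have the form $\Omega_\rho=\{r<\rho(\theta)\}$. We write
\begin{equation}\label{curv}
\ee(\theta)=(\cos\theta,\sin\theta),\quad \xx=\rho\,\ee,\quad w=\sqrt{\rho^2+\rho'^2},\quad
\kappa_\rho=\frac{\rho^2+2\rho'^2-\rho\rho''}{w^3}.
\end{equation}
The norm of $L^2=L^2(0,2\pi)$ is denoted by $\|\cdot\|$. Let $X$ be the space of $2\pi$-periodic $H^2$ functions, and let $\cU=\{\rho\in X:\rho>0\}$.

For a positive periodic $C^1$ function $\rho$, let $U_\rho$ be the weak solution of
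\[
\Delta U_\rho=U_\rho\ \text{ in }\Omega_\rho,\qquad \p U_\rho/\p\nn=1\ \text{ on }\p\Omega_\rho,
\]
and let $u_\rho(\theta)=U_\rho(\xx(\theta))$ be its trace. Define
\[
E[\rho]=\mu+\kappa_\rho-\beta u_\rho,\qquad \cS=\{R\in\cU:E[R]=0\}.
\]
Then $\cS$ is the set of free boundaries of \eqref{model}, with $\sigma=\beta U_R$.

\begin{lem}\label{basic}
{\rm(a)} The map $E:\cU\to L^2$ is real analytic. It is Lipschitz on each set $\{\rho\ge1/M,\ \|\rho\|_{H^2}\le M\}$, and $E'[\rho]:X\to L^2$ is a Fredholm operator.

{\rm(b)} If $\rho_j\in\cU$ converge in $C^1$ to a positive function $R$ and $\|E[\rho_j]\|\to0$, then $\rho_j\to R$ in $X$ and $R\in\cS$.
\end{lem}
\begin{proof}
The function $v(r,\theta)=U_\rho(r\xx(\theta))$ on the unit disk is characterized by
\[
\int_0^{2\pi}\!\!\int_0^1\Big[v_r\varphi_r+\Big(\frac{v_\theta}r-\frac{\rho'}\rho v_r\Big)\Big(\frac{\varphi_\theta}r-\frac{\rho'}\rho\varphi_r\Big)+\rho^2v\varphi\Big]r\dif r\dif\theta=\int_0^{2\pi}\varphi(1,\theta)\,w\dif\theta
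\]
for all $\varphi\in H^1$. Both sides depend analytically on $\rho\in C^1$. On $\{\rho\ge1/M,\ \|\rho\|_{C^1}\le M\}$ they are Lipschitz in $\rho$, and the bilinear form is uniformly coercive. By the Lax--Milgram and trace theorems, $\rho\mapsto u_\rho$ is analytic from $C^1$ to $L^2$, and it is bounded and Lipschitz on these sets. Together with \eqref{curv} and the embedding $X\subset C^1$, this gives the first two claims of (a). The operator $E'[\rho]$ is the sum of $h\mapsto-\rho w^{-3}h''$ and an operator bounded from $C^1$ to $L^2$. The latter is compact on $X$, so $E'[\rho]$ is Fredholm.

In (b), $\kappa_{\rho_j}=E[\rho_j]-\mu+\beta u_{\rho_j}$ converges in $L^2$. By \eqref{curv}, so does $\rho_j''$.
\end{proof}

\subsection{Stability of the solution set}
We call $\gamma\in(0,1]$ a \emph{stability exponent} at $R\in\cS$ if
\begin{equation}\label{loj}
\dist_{H^2}(\rho,\cS)\le C\|E[\rho]\|^\gamma\qquad\text{for all $\rho$ near $R$ in $X$}.
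\end{equation}

\begin{lem}\label{lojlem}
Every $R\in\cS$ is real analytic and has a stability exponent.
\end{lem}
\begin{proof}
Since $\ker E'[R]$ is finite dimensional, some Fourier truncation $P$ is injective on it. The derivative at $R$ of $\rho\mapsto(E[\rho],P\rho)$ is then injective with closed range, so it has a bounded left inverse. Compose the map with this left inverse and apply the analytic inverse function theorem. We obtain an analytic map $\Phi$, defined near $(0,PR)$ in $L^2\times PX$, such that
\begin{equation}\label{Phi}
\rho=\Phi(E[\rho],P\rho)\qquad\text{for all $\rho$ near $R$ in $X$}.
\end{equation}
Rotations preserve $\cS$, so $R(\cdot+t)=\Phi\big(0,(PR)(\cdot+t)\big)$ for small $t$. The right-hand side is analytic in $t$ because $PR$ is a trigonometric polynomial. Hence $R$ is analytic.

Next, $f(\xi)=\|E[\Phi(0,\xi)]\|^2$ is an analytic function on a finite-dimensional space, and $\Phi(0,\cdot)$ maps its zeros into $\cS$. By \eqref{Phi}, $\|\rho-\Phi(0,P\rho)\|_{H^2}\le C\|E[\rho]\|$, and therefore $f(P\rho)\le C\|E[\rho]\|^2$. Theorem \ref{lojthm} in the Appendix now gives
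\[
\dist_{H^2}(\rho,\cS)\le C\|E[\rho]\|+C\dist\big(P\rho,f^{-1}(0)\big)\le C\|E[\rho]\|^\gamma
\]
for some $\gamma\in(0,1]$.
\end{proof}

Infinitesimal rigid motions give the elements
\begin{equation}\label{rigid}
R',\qquad (R\sin\theta)'/R,\qquad (R\cos\theta)'/R
\end{equation}
of $\ker E'[R]$. We call $R$ \emph{nondegenerate} if they span this kernel.

\begin{lem}\label{nondeg}
If $R$ is nondegenerate, then $1$ is a stability exponent at $R$.
\end{lem}
\begin{proof}
Since $R$ is smooth, rigid motions yield a smooth family $R_\xi\in\cS$ with $R_0=R$, whose derivative at $\xi=0$ is an isomorphism onto $\ker E'[R]$. By the inverse function theorem, each $\rho$ near $R$ can be written as $R_\xi+h$, with $\xi,h$ small and $h\perp\ker E'[R]$. Since $E'[R]$ has closed range, $\|E[\rho]\|=\|E[R_\xi+h]-E[R_\xi]\|\ge c\|h\|_{H^2}$.
\end{proof}

\subsection{Bifurcation results}
Fix $R_S>0$ and let $\beta=(\mu+1/R_S)I_1(R_S)/I_0(R_S)$, where $I_k$ is the modified Bessel function. Then the circle of radius $R_S$ belongs to $\cS$ for every $\mu$. Set
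\[
\hat E[h]=R_S\,E[R_Se^h],\qquad \hat\beta=\beta R_S^2,\qquad \ell_k=R_SI_k'(R_S)/I_k(R_S).
\]
Separation of variables (see the Appendix) shows that $\hat E'[0]$ multiplies $\cos k\theta$ and $\sin k\theta$ by
\begin{equation}\label{eig}
\lambda_k=k^2-1-\hat\beta\,(1-\ell_1/\ell_k).
\end{equation}
Thus $\lambda_1=0$. For $k\ne1$, $\lambda_k$ is a nonconstant affine function of $\mu$ that vanishes at
\[
\mu_k=-\frac1{R_S}+\frac{I_0(R_S)}{R_S^2I_1(R_S)}\cdot\frac{(k^2-1)\ell_k}{\ell_k-\ell_1}.
\]
These are the critical values found in \cite[(2.16)--(2.17)]{ZHH}, where it is shown that $0<\mu_0<\mu_2<\mu_3<\cdots$.

Fix $n\in\{0,2,3,\dots\}$. Let $P_k$ be the projection onto the span of $\cos k\theta$ and $\sin k\theta$. Put $Z[h]=\int_0^{2\pi}e^{3h}\ee\dif\theta$, which vanishes exactly when the centroid of the domain is the origin. For $\mu$ near $\mu_n$, the map
\begin{equation}\label{chart}
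h\longmapsto\big((I-P_1-P_n)\hat E[h],\ Z[h],\ P_nh\big)
\end{equation}
is an analytic diffeomorphism near $h=0$. Let $h_{\eps,\mu}$ be the preimage of $(0,0,\eps\cos n\theta)$. By uniqueness, it is invariant under all rotations and reflections that fix $\cos n\theta$. We call such functions \emph{symmetric}. They are annihilated by $P_1$, so
\[
\hat E[h_{\eps,\mu}]=g(\eps,\mu)\cos n\theta,
\]
where $g$ is analytic, $g(0,\mu)=0$ and $\p_\eps g(0,\mu)=\lambda_n$. For $n\ge2$, rotation by $\pi/n$ shows that $g$ is odd in $\eps$. Hence
\begin{equation}\label{omega}
g(\eps,\mu_0)=\omega_0\eps^2+O(\eps^3)\ \ (n=0),\qquad g(\eps,\mu_n)=\omega_n\eps^3+O(\eps^5)\ \ (n\ge2).
\end{equation}
We call $R_S$ \emph{regular} if $\omega_n\neq0$ for all $n\in\{0,2,3,\dots\}$. The following lemma is proved in the Appendix. It covers the radius $R_S=1$ used in the computations of \cite{ZHH}.

\begin{lem}\label{regular}
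Every algebraic number $R_S>0$ is regular, and at most countably many radii are not regular.
\end{lem}

\begin{thm}\label{bifur}
{\rm(a)} If $\mu\notin\{\mu_0,\mu_2,\mu_3,\dots\}$, the circle of radius $R_S$ is nondegenerate.

{\rm(b)} If $R_S$ is regular, the largest stability exponent at the circle is $1/2$ for $\mu=\mu_0$, and $1/3$ for $\mu=\mu_n$ with $n\ge2$.

{\rm(c)} If $R_S$ is regular and $n\ge2$, there is a branch of even, $2\pi/n$-periodic solutions
\[
R_\eps=R_S(1+\eps\cos n\theta)+O(\eps^2),\qquad \mu(\eps)=\mu_n+O(\eps^2),
\]
and $R_\eps$ is nondegenerate for small $\eps\ne0$.
\end{thm}

For even $n$, the existence of the branch was proved in \cite[Theorem 2.1]{ZHH}.

\begin{proof}
Part (a) follows from \eqref{eig}.

(b) Let $j=2$ if $n=0$, and $j=3$ otherwise. Take $\rho$ near $R_S$ in $X$. Move the origin to the centroid of $\Omega_\rho$ and rotate the axes, so that the boundary becomes $r=R_Se^h$ with $Z[h]=0$ and $P_nh=\eps\cos n\theta$. The function $h$ is small in $X$, since it is small in $C^1$ and the curvature is close to $1/R_S$ in $L^2$. As a function on the curve, $E$ is unchanged by rigid motions, so $\|\hat E[h]\|\le C\|E[\rho]\|$.

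Because \eqref{chart} is a diffeomorphism, $\|h-h_{\eps,\mu_n}\|_{H^2}\le C\|E[\rho]\|$. It follows that $|g(\eps,\mu_n)|\le C\|E[\rho]\|$, and \eqref{omega} gives $\|h\|_{H^2}\le C\|E[\rho]\|^{1/j}$. Let $R\in\cS$ describe, in the original coordinates, the circle of radius $R_S$ about the centroid. We have shown that $\|\rho-R\|_{L^\infty}\le C\|E[\rho]\|^{1/j}$. Applying \eqref{Phi}, based at $R_S$, to both $\rho$ and $R$ yields the same bound in $H^2$. Thus $1/j$ is a stability exponent.

In particular, all solutions near $R_S$ are circles of radius $R_S$. The curvature of $\rho_\eps=R_Se^{h_{\eps,\mu_n}}$ differs from $1/R_S$ by at least $c|\eps|$ in $L^2$, since $n\neq1$. Hence $\dist_{H^2}(\rho_\eps,\cS)\ge c|\eps|$, whereas $\|E[\rho_\eps]\|\le C|\eps|^j$. No larger exponent is possible.

(c) The function $g/\eps$ is even in $\eps$ and equals $\lambda_n$ at $\eps=0$. The implicit function theorem therefore solves $g/\eps=0$ by $\mu(\eps)=\mu_n+O(\eps^2)$. Along this curve,
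\[
\p_\eps g=\eps\,\p_\eps(g/\eps)=2\omega_n\eps^2+O(\eps^4)\ne0.
\]
Let $\mathcal N$ be the kernel of $\hat E'$ at $h_{\eps,\mu(\eps)}$. If $v\in\mathcal N$ is symmetric, the derivative of \eqref{chart} maps it to a multiple of $(0,0,\cos n\theta)$. So $v$ is a multiple of $\p_\eps h_{\eps,\mu}$, and $\p_\eps g\ne0$ forces $v=0$.

For small $\eps$, the projection $P_1+P_n$ is injective on $\mathcal N$ by \eqref{eig}. If $\dim\mathcal N=4$, some $v\in\mathcal N$ would satisfy $(P_1+P_n)v=\cos n\theta$. Its average over the symmetries of $\cos n\theta$ would be a nonzero symmetric element of $\mathcal N$. Hence $\dim\mathcal N\le3$. Finally, $R_\eps$ is not a circle, so no nonzero infinitesimal rigid motion is tangent to it. The three functions \eqref{rigid} are therefore independent and span $\ker E'[R_\eps]$.
\end{proof}

\section{The numerical method}
We recall the method of \cite{ZHH} in a form suited to our estimates. From now on $\mu,\beta>0$ are arbitrary.

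\subsection{Boundary integral formulation}
Let $G(r)=K_0(r)/(2\pi)$ be the fundamental solution of $-\Delta+1$, and let $Q(r)=\big(G'(r)+\frac1{2\pi r}\big)/r$. The series for $K_0$ gives, for bounded $r$,
\begin{equation}\label{GQ}
|G(r)|+|Q(r)|\le C(1+|\ln r|),\qquad |G'(r)|+|Q'(r)|\le C/r .
\end{equation}
Let $\rho\in C^2[0,2\pi]$ be positive, but not necessarily periodic, and let $0\le\tau\le1$. The normal is given by $w\nn=\rho\,\ee-\rho'\ee'$. For $\theta,t\in(0,2\pi)$, put
\[
\zz=\xx(t)-\xx(\theta),\qquad D_\tau=\sqrt{\zz\cdot\zz+\tau^2},\qquad B=\zz\cdot w(t)\nn(t),
\]
and define
\[
V_\tau(\theta)=\int_0^{2\pi}G(D_\tau)w(t)\dif t,\qquad
T_\tau f(\theta)=\int_0^{2\pi}\Big[f(t)Q(D_\tau)+\frac{f(\theta)-f(t)}{2\pi D_\tau^2}\Big]B\dif t .
\]
The regularized residual \cite[(3.12)]{ZHH} is
\begin{equation}\label{L}
\cL_\tau[\rho]=\beta V_\tau-T_\tau(\mu+\kappa_\rho).
\end{equation}
On a closed $C^{1,\alpha}$ curve, Gauss's formula reads $\int_0^{2\pi}B/(2\pi D_0^2)\dif t=1/2$. Hence $T_0=\frac12+\mathcal K$ there, where $\mathcal K$ is the double layer operator of $-\Delta+1$. Green's representation formula for $U_\rho$ then becomes
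\begin{equation}\label{green}
V_0=T_0u_\rho .
\end{equation}

\subsection{The neural network discretization}
The networks of width $N$ with activation $\Psi\in C^2(\mathbb R)$ form the set
\[
\cC^N=\Big\{\rho(\theta)=\sum_{i=1}^Na_i\Psi(b_i\theta+c_i)+d\Big\}.
\]
The loss \cite[(3.15)]{ZHH} is
\begin{equation}\label{J}
J_\tau(\rho)=\int_0^{2\pi}\cL_\tau[\rho]^2\,\nu\dif\theta+\eta(\rho)^2,\qquad
\eta(\rho)^2=\sum_{k=0}^2\big|\rho^{(k)}(0)-\rho^{(k)}(2\pi)\big|^2 .
\end{equation}
Here $\nu$ is the probability density of the sample points. We assume that it lies between two positive constants, as is the case for the uniform sampling used in \cite{ZHH}. We measure the error of $\rho$ by
\[
\err(\rho)=\inf_{R\in\cS}\|\rho-R\|_{H^2(0,2\pi)}+\eta(\rho).
\]
It controls position and normal uniformly, and curvature in $L^2$.

\begin{rem}\label{collapse}
For the constant network $\rho\equiv r$ we have $\kappa_\rho=1/r$ and $B=r^2(1-\cos(\theta-t))$. By \eqref{GQ}, $J_\tau(\rho)=O(r^2\ln^2r)$ as $r\to0$, for all $\mu,\beta$ and uniformly in $\tau$. The existence of networks with small loss therefore says nothing by itself about \eqref{model}. Any error estimate has to exclude this collapse.
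\end{rem}

For $0<\alpha<1$ and $M\ge1$ we work in the class
\[
\cA_M=\big\{\rho\in C^2[0,2\pi]:\ \rho\ge1/M,\ \|\rho\|_{C^{1,\alpha}[0,2\pi]}\le M\big\}.
\]
Membership in $\cA_M$ can be checked after training. It can also be enforced by a vanishing penalty, as in Theorem \ref{main2}(c).

\section{Convergence of the computed boundaries}
In this section we compare the loss with $\|E\|$ and then apply the results of Section 2. Unless stated otherwise, the constants $c,C>0$ and all smallness conditions depend only on $\mu,\beta,\alpha,M$ and the bounds for $\nu$.

\subsection{Preliminary estimates}
Let $\rho\in\cA_M$, and suppose that $\eta=\eta(\rho)$ is small. We close the curve by setting $\tilde\rho=\rho-p_1\theta-p_2\theta^2$, where $p_1,p_2$ are chosen so that $\tilde\rho$ and $\tilde\rho'$ each take equal values at $0$ and $2\pi$. Then
\[
\|\rho-\tilde\rho\|_{C^2[0,2\pi]}\le C\eta,\qquad \tilde\rho\in\cU,\qquad \tilde\rho\ge\frac1{2M},
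\]
and the periodic extension of $\tilde\rho$ is bounded in $C^{1,\alpha}$. A tilde marks quantities built from $\tilde\rho$.

Let $s$ be the distance from $\theta-t$ to $2\pi\mathbb Z$, and let $\Sigma=\{|\theta-t|>\pi\}$. Thus $\Sigma$ consists of the pairs for which the shorter arc crosses the gap. Since $|\zz|^2=(\rho(\theta)-\rho(t))^2+4\rho(\theta)\rho(t)\sin^2(s/2)$ and $\xx'(t)\cdot\nn(t)=0$, we have
\begin{equation}\label{geom}
\begin{gathered}
|\zz|,|\tilde\zz|\ge cs,\qquad |\zz-\tilde\zz|\le C\eta\,(s+1_\Sigma),\qquad |w\nn-\tilde w\tilde\nn|\le C\eta,\\
|\tilde B|\le Cs^{1+\alpha},\qquad |B|\le Cs^{1+\alpha}\ \text{ off }\Sigma,\qquad |\nn(t)-\nn(\theta)|\le C(s^\alpha+\eta1_\Sigma).
\end{gathered}
\end{equation}

The first lemma measures how the gap and the regularization affect \eqref{green}.

\begin{lem}\label{consist}
With $u=u_{\tilde\rho}$, we have $\|V_\tau-T_\tau u+\tau/2\|\le C(\eta+\tau^{1+\alpha})$.
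\end{lem}
\begin{proof}
The Schauder estimate for the Neumann problem in $C^{1,\alpha}$ domains \cite[Chapter 5]{Lieb}, together with the $H^1$ bound from Lemma \ref{basic}, gives $\|U_{\tilde\rho}\|_{C^{1,\alpha}}\le C$. Hence $|u|\le C$ and $|u(\theta)-u(t)|\le Cs$.

We first close the gap. On the annulus $cs\le|\zz|\le C$, the $\zz$-gradients of $G(D_\tau)$ and $Q(D_\tau)\zz$ are bounded by $C/s$, and that of $\zz/D_\tau^2$ by $C/s^2$. The points $\zz$ and $\tilde\zz$ can be joined in this annulus by a path of length at most $C|\zz-\tilde\zz|$. By \eqref{geom}, the integrands of $V_\tau-T_\tau u$ and $\tilde V_\tau-\tilde T_\tau u$ therefore differ by at most $C\eta(1+|\ln s|+1_\Sigma/s)$. The integral of this bound in $t$ is at most $C\eta(1+|\ln\theta|+|\ln(2\pi-\theta)|)$, which is $O(\eta)$ in $L^2$.

It remains to treat the closed curve, for which we drop the tildes. By \eqref{GQ}, $|Q(D_\tau)-Q(D_0)|\le C\ln(D_\tau/D_0)\le C\tau^2/s^2$. Since $0<\alpha<1$, it follows that
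\[
|T_\tau u-T_0u|\le C\int_0^\pi\Big(\tau^2s^{\alpha-1}+\frac{s^\alpha\tau^2}{s^2+\tau^2}\Big)\dif s\le C\tau^{1+\alpha}.
\]
From $G'(r)=-1/(2\pi r)+rQ(r)$ we get
\[
G(D_\tau)-G(D_0)=-\frac1{4\pi}\ln\Big(1+\frac{\tau^2}{D_0^2}\Big)+O\big(\tau^2(1+|\ln s|)\big).
\]
We also have $|D_0-w(\theta)s|\le Cs^{1+\alpha}$ and $|w(t)-w(\theta)|\le Cs^\alpha$. Replacing $D_0$ by $w(\theta)s$ and $w(t)$ by $w(\theta)$ thus changes $w(t)\ln(1+\tau^2/D_0^2)$ by at most $Cs^\alpha\ln(1+\tau^2/s^2)$, whose integral is $O(\tau^{1+\alpha})$. Finally, $\int_0^\infty\ln(1+\tau^2/y^2)\dif y=\pi\tau$, so
\[
V_\tau-V_0=-\frac1{2\pi}\int_0^{\pi w(\theta)}\ln\Big(1+\frac{\tau^2}{y^2}\Big)\dif y+O(\tau^{1+\alpha})=-\frac\tau2+O(\tau^{1+\alpha}).
\]
The lemma now follows from \eqref{green}.
\end{proof}

We next invert $T_\tau$. It cannot be treated as a small perturbation of $\tilde T_0$. Near the gap its kernel behaves like $\eta/(s^2+\eta^2+\tau^2)$, which has an effect of order one when $\tau\le\eta$. We write
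\begin{equation}\label{split}
T_\tau f=\Theta f+\int_0^{2\pi}K(\cdot,t)f(t)\dif t,\qquad
\Theta(\theta)=\int_0^{2\pi}\frac{B\dif t}{2\pi D_\tau^2},\qquad K=\frac{G'(D_\tau)}{D_\tau}B .
\end{equation}
We shall show that $\Theta$ stays positive, and that the large part of $K$ is antisymmetric.

\begin{lem}\label{angle}
If $\eta+\tau$ is small, then $c\le\Theta\le C$ on $(0,2\pi)$.
\end{lem}
\begin{proof}
Fix a small $\eps>0$ and assume $\eta\le\eps$. By \eqref{geom} and Gauss's formula on the closed curve, the region $s\ge\eps$ contributes $\frac12+O(\eps^\alpha)+O_\eps(\eta+\tau)$ to $\Theta$. The region $\{s<\eps\}\setminus\Sigma$ contributes $O(\eps^\alpha)$.

It remains to consider $\{s<\eps\}\cap\Sigma$. After a reflection we may assume $0<\theta<\eps$. Then $t$ ranges over $(t_0,2\pi)$ with $t_0=2\pi+\theta-\eps$, and $s=\theta+2\pi-t>\theta$. Write
\[
\zz=\big(\rho(2\pi)-\rho(0)\big)\ee(0)-\int_t^{2\pi}\xx'-\int_0^\theta\xx' .
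\]
The last bound in \eqref{geom} gives
\[
B=\big(\rho(2\pi)-\rho(0)\big)\big(\rho(t)\cos t+\rho'(t)\sin t\big)+O(s^{1+\alpha}+\eta\theta).
\]
For small $\eps$ the first term does not change sign. Since $\int_\theta^\eps\theta s^{-2}\dif s\le1$, we conclude that
\[
\int_{t_0}^{2\pi}\frac{|B|}{D_\tau^2}\dif t\le\int_{t_0}^{2\pi}\frac{|B|}{|\zz|^2}\dif t\le\Big|\int_{t_0}^{2\pi}\frac{B}{|\zz|^2}\dif t\Big|+C(\eps^\alpha+\eta).
\]
Now $B/|\zz|^2=\p_t\arg\zz$. The second component of $\zz$ is $\rho(t)\sin t-\rho(\theta)\sin\theta\le-cs$, so $\arg\zz$ stays in $(-\pi,0)$. At $t=t_0$ this component is at most $-c\eps$, while $|\zz|\le C\eps$. Hence $\arg\zz\in[-\pi+c_0,-c_0]$ at $t=t_0$, with $c_0>0$ independent of $\eps$. The net change of $\arg\zz$ is therefore at most $\pi-c_0$ in absolute value. Altogether,
\[
\Big|\Theta-\frac12\Big|\le\frac12-\frac{c_0}{2\pi}+C\eps^\alpha+C_\eps(\eta+\tau).
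\]
We choose first $\eps$ and then $\eta+\tau$ small.
\end{proof}

\begin{lem}\label{invert}
If $\eta+\tau$ is small, then $c\|f\|\le\|T_\tau f\|\le C\|f\|$ for all $f\in L^2$.
\end{lem}
\begin{proof}
By \eqref{geom} and $|B|\le C|\zz|$, we have $|K|\le C(s^{\alpha-1}+1_\Sigma/s)$. On $\Sigma$, $s$ is the sum of the distances from $\theta$ and $t$ to opposite ends of $(0,2\pi)$. The kernel $1_\Sigma/s$ therefore defines a bounded operator on $L^2$, by Hilbert's inequality. With Lemma \ref{angle}, this proves the upper bound.

For the lower bound we symmetrize \eqref{split}:
\begin{equation}\label{garding}
\int wf\,T_\tau f\dif\theta=\int\Theta wf^2\dif\theta+\iint\Lambda(\theta,t)f(\theta)f(t)\dif\theta\dif t,
\end{equation}
where
\[
\Lambda=\frac{w(\theta)K(\theta,t)+w(t)K(t,\theta)}2=\frac{w(\theta)w(t)}2\,\frac{G'(D_\tau)}{D_\tau}\,\zz\cdot\big(\nn(t)-\nn(\theta)\big).
\]
The difference of the normals gains a factor $\eta$ at the gap. Indeed, by \eqref{geom},
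\begin{equation}\label{Lambda}
|\Lambda|\le C\big(s^{\alpha-1}+\eta\,1_\Sigma/s\big).
\end{equation}

Suppose that the lower bound fails. Then there are $\rho_j\in\cA_M$, $\tau_j$ and $f_j$ such that $\eta_j+\tau_j\to0$, $\|f_j\|=1$, and $\|T^{(j)}f_j\|\to0$ for the corresponding operators $T^{(j)}$. Along a subsequence, $f_j\rightharpoonup f$ in $L^2$ and $\rho_j\to\rho_*$ in $C^1$. The limit $\rho_*$ describes a closed $C^{1,\alpha}$ curve. Let $T_*=\frac12+\mathcal K$ and $\Lambda_*$ correspond to $\rho_*$ and $\tau=0$.

All kernels converge uniformly on each set $\{s\ge\eps\}$. By \eqref{Lambda}, the part of $\Lambda_j$ in $\{s<\eps\}$ has operator norm at most $C(\eps^\alpha+\eta_j)$. So $\Lambda_j$ converges in operator norm to the weakly singular, hence compact, operator $\Lambda_*$. Next, let $\chi(\theta)$ be the indicator function of a compact subinterval of $(0,2\pi)$. For $\theta$ in this subinterval, $s$ is bounded below on $\Sigma$. Both kernels in \eqref{split} are then $O(s^{\alpha-1})$, and so $\chi T^{(j)}\to\chi T_*$ in operator norm. It follows that $T_*f=0$.

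The operator $T_*$ is injective, by the following classical argument. Since $\mathcal K$ is compact, it suffices to show that the adjoint $\frac12+\mathcal K'$ is injective on $L^2(\p\Omega_{\rho_*})$. The single layer potential $v$ of a density $\varphi\in L^2$ lies in $H^1(\mathbb R^2)$ and solves $\Delta v=v$ off the curve. Its interior and exterior normal derivatives are $(\pm\frac12+\mathcal K')\varphi$; see \cite{McLean,Miranda}. If $(\frac12+\mathcal K')\varphi=0$, the energy identity gives $v=0$ inside. The trace of $v$ then vanishes, so $v=0$ outside as well. Hence $\varphi=0$.

Thus $f=0$, and the double integral in \eqref{garding} tends to zero along the sequence. So does the left-hand side. This contradicts Lemma \ref{angle}.
\end{proof}

\begin{lem}\label{equiv}
If $\rho\in\cA_M$ and $\eta+\tau$ is small, then
\[
c\|E[\tilde\rho]\|-C(\eta+\tau^{1+\alpha})\le\Big\|\cL_\tau[\rho]+\frac{\beta\tau}2\Big\|\le C\big(\|E[\tilde\rho]\|+\eta+\tau^{1+\alpha}\big).
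\]
\end{lem}
\begin{proof}
By \eqref{L}, with $u=u_{\tilde\rho}$,
\[
\cL_\tau[\rho]+\frac{\beta\tau}2=\beta\Big(V_\tau-T_\tau u+\frac\tau2\Big)-T_\tau\big(E[\tilde\rho]+\kappa_\rho-\kappa_{\tilde\rho}\big).
\]
From \eqref{curv}, $|\kappa_\rho-\kappa_{\tilde\rho}|\le C\eta(1+|\tilde\rho''|)\le C\eta(1+|E[\tilde\rho]|)$. We apply Lemmas \ref{consist} and \ref{invert}, and absorb the term $C\eta\|E[\tilde\rho]\|$.
\end{proof}

\subsection{The neural network approximation}
Since free boundaries are analytic, known approximation results give an exponential rate.

\begin{lem}\label{approx}
Let $R\in\cS$, let $\Psi\in C^2(\mathbb R)$ be bounded and nonconstant, and put $\delta_N=\inf_{\rho\in\cC^N}\|\rho-R\|_{C^2[0,2\pi]}$. Then $\delta_N\to0$. If $\Psi$ is $C^\infty$ and not a polynomial on some open interval, then $\delta_N\le Ce^{-cN}$, where $c$ and $C$ depend only on $R$.
\end{lem}
\begin{proof}
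The first claim is Hornik's theorem \cite[Theorem 3]{Hornik}, by which $\bigcup_N\cC^N$ is dense in $C^2[0,2\pi]$. For the second we follow \cite{Mhaskar,Pinkus}. By a theorem of Corominas and Sunyer Balaguer (see \cite[Section 3]{Pinkus}), the interval contains a point $c_*$ with $\Psi^{(k)}(c_*)\ne0$ for all $k$. For $k\le N$ and small $b\neq0$,
\[
b^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\Psi(ib\theta+c_*)=\theta^k\int_{[0,1]^k}\Psi^{(k)}\big(c_*+b\theta(t_1+\dots+t_k)\big)\dif t .
\]
As $b\to0$, this tends to $\Psi^{(k)}(c_*)\theta^k$ in $C^2[0,2\pi]$. All these sums use the same $N$ neurons and a constant. Hence the $C^2$ closure of $\cC^N$ contains every polynomial of degree at most $N$. By Lemma \ref{lojlem} and Bernstein's theorem, $R''$ is uniformly within $Ce^{-cN}$ of a polynomial of degree $N-2$. Integrating twice completes the proof.
\end{proof}

\subsection{Convergence theorems}
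Our main result applies to every function in $\cA_M$. In particular, it does not depend on the width, the activation or the training method.

\begin{thm}\label{main1}
Let $\mu,\beta>0$, $0<\alpha<1$ and $M\ge1$. There are $\eps_0,C>0$ and $\gamma\in(0,1]$ with the following property. If $\rho\in\cA_M$, $\tau\ge0$ and $J_\tau(\rho)^{1/2}+\tau\le\eps_0$, then \eqref{model} has a solution, and
\begin{gather}
\err(\rho)\le C\big(J_\tau(\rho)^{1/2}+\tau\big)^\gamma,\label{upper}\\
\Big|J_\tau(\rho)^{1/2}-\frac{\beta\tau}2\Big|\le C\big(\err(\rho)+\tau^{1+\alpha}\big).\label{lower}
\end{gather}
One may take for $\gamma$ any number that is a stability exponent at every $R\in\cS\cap\cA_M$.
\end{thm}
\begin{proof}
Since $\eta\le J_\tau(\rho)^{1/2}$, Lemma \ref{equiv} applies for small $\eps_0$ and gives
\begin{equation}\label{EJ}
\|E[\tilde\rho]\|+\eta\le C\big(J_\tau(\rho)^{1/2}+\tau\big).
\end{equation}
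Consider any sequence $\rho_j\in\cA_M$ with $J_{\tau_j}(\rho_j)^{1/2}+\tau_j\to0$. A subsequence of $\tilde\rho_j$ converges in $C^1$. By \eqref{EJ} and Lemma \ref{basic}(b), it converges in $X$ to some $R\in\cS$. The limit is analytic and inherits the bounds defining $\cA_M$, so $R\in\cS\cap\cA_M$. The same argument shows that $\cS\cap\cA_M$ is compact in $X$.

By Lemma \ref{lojlem}, we can cover this compact set by finitely many open sets on which \eqref{loj} holds with a common $\gamma$. The preceding paragraph shows that $\tilde\rho$ lies in one of them if $\eps_0$ is small enough. In particular, if $\cS\cap\cA_M$ is empty, then no $\rho$ satisfies the hypothesis. We obtain $\err(\rho)\le C\|E[\tilde\rho]\|^\gamma+C\eta$, and \eqref{upper} follows from \eqref{EJ}.

By \eqref{EJ} and \eqref{curv}, $\tilde\rho$ is bounded in $H^2$. By \eqref{upper}, it is close to $\cS$. The Lipschitz bound of Lemma \ref{basic}(a) therefore gives $\|E[\tilde\rho]\|\le C\err(\rho)$. Since $\nu$ is a probability density, the triangle inequality yields
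\[
\Big|J_\tau(\rho)^{1/2}-\frac{\beta\tau}2\Big|\le C\Big\|\cL_\tau[\rho]+\frac{\beta\tau}2\Big\|+\eta .
\]
Now \eqref{lower} follows from Lemma \ref{equiv}.
\end{proof}

In the next two results, $R\in\cS$ is given and $\Psi\in C^2(\mathbb R)$ is bounded and nonconstant. We take $M$ so large that $\min R>1/M$ and $\|R\|_{C^{1,\alpha}}<M$. Constants may also depend on $R$.

\begin{thm}\label{main2}
There are $C>0$ and $\gamma\in(0,1]$ such that, for each small $\delta>0$, the following statements hold for all $N$ beyond some $N(\delta)$ and all $0\le\tau\le\delta$.
\begin{itemize}
\item[\rm(a)] There is $\rho\in\cC^N$ with $\|\rho-R\|_{C^2}\le\delta$, and every such network satisfies $J_\tau(\rho)\le C\delta^2$.
\item[\rm(b)] If $\rho$ minimizes $J_\tau$ over $\cC^N\cap\cA_M$ to within $\delta^2$, then $\err(\rho)\le C\delta^\gamma$.
\item[\rm(c)] Let $\mathcal P(\rho)=\|\rho\|_{H^2}^2+\int_0^{2\pi}\rho^{-2}\dif\theta$. If $\rho$ minimizes $J_\tau+\delta^2\mathcal P$ over all positive networks in $\cC^N$ to within $\delta^2$, then $\err(\rho)\le C\delta^\gamma$.
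\end{itemize}
If $\Psi$ is $C^\infty$ and not a polynomial on some open interval, then $N(\delta)\le C\ln(1/\delta)$. Thus one may take $\delta=e^{-cN}$ for large $N$, and the networks in {\rm(b)} and {\rm(c)} satisfy
\[
J_\tau(\rho)\le Ce^{-2cN},\qquad \err(\rho)\le Ce^{-c\gamma N}\qquad(0\le\tau\le e^{-cN}).
\]
\end{thm}
\begin{proof}
Lemma \ref{approx} gives the network in (a) and the bound on $N(\delta)$. For small $\delta$, such a network lies in $\cA_M$ and has $\eta\le C\delta$. Lemma \ref{basic}(a) gives $\|E[\tilde\rho]\|\le C\delta$, and Lemma \ref{equiv} gives $J_\tau(\rho)\le C\delta^2$. In (b), comparison with this network shows that $J_\tau(\rho)\le C\delta^2$, so Theorem \ref{main1} applies.

In (c), the same comparison gives $J_\tau(\rho)\le C\delta^2$ and $\mathcal P(\rho)\le C$. Hence $\rho$ is bounded in $C^{1,1/2}$. Moreover, $\int_0^\pi(\min\rho+Ct)^{-2}\dif t\le\mathcal P(\rho)$, which bounds $\min\rho$ from below. We apply Theorem \ref{main1} with $\alpha=1/2$ and a value of $M$ independent of $\delta$, and decrease $\gamma$ if necessary.
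\end{proof}

\begin{cor}\label{sharp}
Let $\alpha=1/2$. Estimate \eqref{upper} holds for all networks near $R$ in $H^2(0,2\pi)$, whenever $J_\tau(\rho)^{1/2}+\tau$ is small, if and only if $\gamma$ is a stability exponent at $R$. In particular, in the setting of Theorem \ref{bifur} with $R_S$ regular (for example $R_S=1$), the best exponent is
\[
\gamma=\begin{cases}
1&\text{at the circle if }\mu\notin\{\mu_0,\mu_2,\mu_3,\dots\},\\
1/2&\text{at the circle if }\mu=\mu_0,\\
1/3&\text{at the circle if }\mu=\mu_n,\ n\ge2,\\
1&\text{at the symmetry-breaking solutions }R_\eps\text{ with small }\eps\ne0 .
\end{cases}
\]
\end{cor}
\begin{proof}
Sufficiency follows from \eqref{loj} and \eqref{EJ}. Conversely, let $\varrho\in\cU$ be near $R$. Approximate it first by trigonometric polynomials and then by networks. This gives networks $\rho_j\to\varrho$ in $H^2$ with $\eta(\rho_j)\to0$. If $\tau_j\to0$, Lemma \ref{equiv} shows that $\limsup J_{\tau_j}(\rho_j)^{1/2}\le C\|E[\varrho]\|$. Hence \eqref{upper} implies \eqref{loj}. Inequality \eqref{loj} cannot hold with $\gamma>1$, because $E$ is Lipschitz and does not vanish identically near $R$. The listed values come from Lemma \ref{nondeg} and Theorem \ref{bifur}.
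\end{proof}

\begin{rem}
The order $\delta^2$ in Theorem \ref{main2}(a) is optimal. By \eqref{lower}, if $\tau=\delta$ and $\|\rho-R\|_{C^2}=o(\delta)$, then $J_\tau(\rho)\sim\beta^2\delta^2/4$. In the other direction, if a network in $\cA_M$ is trained until $J_\tau(\rho)\le\beta^2\tau^2/16$, then $\err(\rho)\ge c\tau$ for small $\tau$. The regularization therefore causes a bias of first order.

This leading bias can be removed at no cost. If $\cL_\tau$ is replaced by $\cL_\tau+\beta\tau/2$ in \eqref{J}, then Lemma \ref{equiv} gives \eqref{EJ}, and hence \eqref{upper}, with $\tau^{1+\alpha}$ in place of the added $\tau$. Corrections of this kind for regularized layer potentials on a given curve go back at least to Beale and Lai \cite{BL}.
\end{rem}

\section{Convergence of stochastic gradient descent to a free boundary}
The networks built in Lemma \ref{approx} may have large weights. We now show that, near symmetric solutions, the same accuracy is reached by training, with bounded outer weights. We take $\Psi=\cos$, as in the bifurcation experiments of \cite{ZHH}. Unlike \cite{ZHH}, we fix the inner weights, at $b_i=in$ and $c_i=0$, and train only $\cX=(a_1,\dots,a_N,d)$. These networks form a linear space $Y_N$, on which $\eta=0$. The iteration is
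\[
\cX_{k+1}=\cX_k-\zeta_k\nabla_\cX F(\cX_k,\hat{\bm\theta}_k),\qquad F(\cX,\hat{\bm\theta})=\frac1m\sum_{i=1}^m\cL_\tau[\rho](\hat\theta_i)^2,
\]
where $\zeta_k>0$, and each batch consists of $m\ge1$ new independent samples from $\nu$. Let $\rho_k$ be the network with parameters $\cX_k$.

\begin{thm}\label{sgd}
Let $n\ge2$ and $0<p<1$, and let $R\in\cS$ be nondegenerate, even and $2\pi/n$-periodic. There are $r,\tau_0,N_0,c,C>0$ with the following property. For all $N\ge N_0$ and $0<\tau\le\tau_0$, there are $\zeta_*>0$ and $\rho_{N,\tau}\in Y_N$ such that
\[
\|\rho_{N,\tau}-R\|_{H^2}\le C(e^{-cN}+\tau),
\]
and such that $\rho_k\to\rho_{N,\tau}$ with probability at least $1-p$ whenever
\[
\|\rho_1-R\|_{H^2}\le r,\qquad\sum_k\zeta_k=\infty,\qquad\sum_k\zeta_k^2\le\zeta_* .
\]
\end{thm}

The radius $r$ does not depend on $N$ or $\tau$. The theorem applies to all solutions in Theorem \ref{bifur}(a) and (c).

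\begin{proof}
\emph{Step 1: derivative bounds uniform in $\tau$.} Take $\alpha=1/2$, and let $\rho$ range over a small ball about $R$ in the complexification of $X$. Extend the dot product bilinearly. On this ball,
\[
\operatorname{Re}D_\tau^2\ge cs^2+\tau^2,\qquad\operatorname{Re}(\rho^2+\rho'^2)\ge c,\qquad|B|\le Cs^{3/2}.
\]
The functions $G$ and $Q$ are holomorphic in the right half-plane and satisfy \eqref{GQ} there, with $|r|$ in place of $r$. So the kernels of $V_\tau$ and $T_\tau$ are holomorphic in $\rho$ and bounded by $Cs^{-1/2}$. As $\tau\to0$, they converge uniformly on each set $\{s\ge\eps\}$. It follows that the maps $\cL_\tau$ are holomorphic into $L^2$, uniformly bounded, and uniformly convergent to $\cL_0$. By Cauchy's estimates, $\cL_\tau''$ is uniformly bounded on a smaller ball, and $\cL_\tau'[R]\to\cL_0'[R]$ in operator norm.

\emph{Step 2: local convexity.} No nonzero combination of the functions \eqref{rigid} is even and $2\pi/n$-periodic. Hence $\|E'[R]h\|\ge c\|h\|_{H^2}$ for all $h$ with these symmetries. Lemma \ref{equiv} with $\tau=\eta=0$, applied to $R+\eps h$ for smooth $h$ and $\eps\to0$, transfers this bound to $\cL_0'[R]$. The same lemma gives $\|\cL_\tau[R]\|\le C\tau$. By Step 1, there is $r_0>0$ such that, for small $\tau$, all $\rho$ in $\mathcal B=\{\rho\in Y_N:\|\rho-R\|_{H^2}\le r_0\}$ and all $h\in Y_N$,
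\begin{gather}
c\|\rho-R\|_{H^2}-C\tau\le J_\tau(\rho)^{1/2}\le C(\|\rho-R\|_{H^2}+\tau),\label{twosided}\\
J_\tau''(\rho)[h,h]=2\int\big((\cL_\tau'h)^2+\cL_\tau\,\cL_\tau''[h,h]\big)\nu\dif\theta\ge c\|h\|_{H^2}^2 .\nonumber
\end{gather}
Since $R$ is analytic, its Fourier truncation in $Y_N$ is within $Ce^{-cN}$ of $R$ in $H^2$. For large $N$, $J_\tau$ therefore has a unique minimizer $\rho_{N,\tau}$ on the nonempty compact convex set $\mathcal B$. By \eqref{twosided}, it satisfies the stated error bound.

\emph{Step 3: the iteration.} We use a supermartingale argument of Robbins--Siegmund type \cite{RS}. By \eqref{twosided}, for small $\tau_0$ there is $j_0>0$, independent of $N$ and $\tau$, such that $J_\tau\ge j_0$ on the part of $\mathcal B$ where $\|\rho-R\|_{H^2}\ge r_0/2$. Choose $r<r_0/2$ and $\tau_0$ so small that $J_\tau(\rho_1)\le pj_0/2$.

For fixed $N$ and $\tau>0$, the first two derivatives of $F$ are bounded on $\mathcal B$, uniformly in the samples. If $\zeta_*$ is small, each step from $\mathcal B$ has $H^2$ length less than $r_0/2$. Let $k_*$ be the first index with $\|\rho_k-R\|_{H^2}\ge r_0/2$. For $k<k_*$, Taylor's formula gives
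\[
\mathbb E\big[J_\tau(\rho_{k+1})\mid\cX_1,\dots,\cX_k\big]\le J_\tau(\rho_k)-\zeta_k|\nabla_\cX J_\tau(\rho_k)|^2+\Gamma\zeta_k^2,
\]
where $\Gamma=\Gamma(N,\tau)$. Hence $J_\tau(\rho_{\min(k,k_*)})+\Gamma\sum_{i\ge k}\zeta_i^2$ is a nonnegative supermartingale. If $\Gamma\zeta_*\le pj_0/2$, the maximal inequality gives $\mathbb P(k_*<\infty)\le p$.

Almost surely on $\{k_*=\infty\}$, the values $J_\tau(\rho_k)$ converge and $\sum_k\zeta_k|\nabla_\cX J_\tau(\rho_k)|^2<\infty$. Since $\sum_k\zeta_k=\infty$, the gradients tend to zero along a subsequence. By convexity, the limit of $J_\tau(\rho_k)$ is $\min_{\mathcal B}J_\tau$. Uniqueness of the minimizer gives $\rho_k\to\rho_{N,\tau}$.
\end{proof}

\section{Conclusion}
We have shown that the loss of Zhao, Hao and Hu controls the distance from a network to the set of free boundaries, uniformly in the width and the regularization. For smooth activations, its constrained or penalized minimizers converge exponentially fast. For regular radii, the error is of the order of the cube root of the residual at symmetry-breaking bifurcation points in the worst case, and it is linear in the residual on the nearby branches. The exponent at a general degenerate solution is not explicit. Our training result is local and keeps the inner weights fixed. As in \cite{ZHH}, the integral defining $\cL_\tau$ is taken to be exact. Training all the weights and including quadrature errors are natural next steps.

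\section{Appendix}
\subsection{Two classical theorems}
\begin{thm}[{\L}ojasiewicz \cite{Loj}]\label{lojthm}
Let $f$ be real analytic near $\xi_0\in\mathbb R^k$, with $f(\xi_0)=0$. There are $C,\vartheta>0$ such that $\dist(\xi,f^{-1}(0))\le C|f(\xi)|^\vartheta$ for $\xi$ near $\xi_0$.
\end{thm}

\begin{thm}[Siegel \cite{Siegel}]\label{siegel}
At every nonzero algebraic point, the values of the Bessel function of the first kind of order zero and of its derivative are algebraically independent. In particular, $I_1(r)/I_0(r)$ is transcendental for every algebraic $r>0$.
\end{thm}

\subsection{Proof of Lemma \ref{regular}}
Put $z=R_S^2$ and $q=\ell_1+1$. The recurrence relations for $I_k$ give
\begin{equation}\label{rec}
(\ell_k-k)(\ell_{k+1}+k+1)=z,\qquad\text{and in particular }\ \ell_0q=z .
\end{equation}
We shall express $\omega_n$ as a rational function of a single $\ell_k$, with coefficients in $\mathbb Q(z)$, and show that this rational function is not identically zero for any $z>0$. If $R_S$ is algebraic, every $\ell_k$ is transcendental by Theorem \ref{siegel} and \eqref{rec}. Hence $\omega_n\ne0$. The formulas below also show that $\omega_n$ is real analytic in $R_S\in(0,\infty)$. Its zeros are therefore isolated, and the lemma follows.

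\medskip\noindent\emph{The case $n=0$.} Here $g(\eps,\mu)=R_S\mu+e^{-\eps}-\hat\beta\phi(\eps)$, where
\[
\phi(\eps)=\frac{I_0(R_Se^\eps)}{R_SI_1(R_Se^\eps)},\qquad \phi'=\phi+e^\eps(1-z\phi^2),\qquad\phi(0)=\frac1{\ell_0}.
\]
At $\mu=\mu_0$ we have $\hat\beta\phi'(0)=-1$, so $2\omega_0=(\phi'(0)+\phi''(0))/\phi'(0)$. The numerator is a cubic polynomial in $1/\ell_0$ with leading coefficient $2z^2\neq0$.

\medskip\noindent\emph{The expansion for $n\ge2$.} Write $r=R_Se^\xi$ and $U=R_SW(\xi,\theta)$. Then $W_{\xi\xi}+W_{\theta\theta}=ze^{2\xi}W$, and on the boundary $\xi=h(\theta)$,
\begin{gather}
W_\xi-h'W_\theta=e^h\sqrt{1+h'^2},\label{neu}\\
\hat E[h]=R_S\mu+e^{-h}\Big[(1+h'^2)^{-1/2}-h''(1+h'^2)^{-3/2}\Big]-\hat\beta W.\label{dir}
\end{gather}
Let $f_k(\xi)=I_k(R_Se^\xi)/I_k(R_S)$, so that $f_k''=(k^2+ze^{2\xi})f_k$. The first three derivatives of $f_k$ at $0$ are
\[
\ell_k,\qquad k^2+z,\qquad (k^2+z)\ell_k+2z.
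\]
The first four derivatives of $f_0/\ell_0$ at $0$ are $1$, $q$, $z+2q$ and $4q+4z+zq$. We substitute
\begin{align*}
h&=\eps\cos n\theta+\eps^2(h_0+h_2\cos2n\theta)+\eps^3h_3\cos3n\theta,\\
W&=f_0/\ell_0+\eps Af_n\cos n\theta+\eps^2(B_0f_0+B_2f_{2n}\cos2n\theta)\\
&\qquad+\eps^3(C_1f_n\cos n\theta+C_3f_{3n}\cos3n\theta),
\end{align*}
and require \eqref{neu} and $\hat E[h]=\omega_n\eps^3\cos n\theta$ to hold up to $O(\eps^4)$. This determines the coefficients uniquely, because $\lambda_0,\lambda_{2n},\lambda_{3n}\ne0$ at $\mu=\mu_n$.

The procedure gives the true coefficient in \eqref{omega}. Indeed, $W$ solves the differential equation exactly, so by the Lax--Milgram theorem its trace is within $O(\eps^4)$ of the true one in $L^2$. Since \eqref{chart} is a diffeomorphism, $h=h_{\eps,\mu_n}+O(\eps^4)$.

The terms of order $\eps$ give $A=-\ell_1/\ell_n$ and the eigenvalue \eqref{eig}; this part of the calculation is valid for every mode. At $\mu=\mu_n$ we thus have $\hat\beta=(n^2-1)/(1+A)$. The terms of order $\eps^2$ in \eqref{neu} and \eqref{dir} give
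\begin{equation}\label{second}
\begin{aligned}
\ell_1h_0+\ell_0B_0&=\tfrac14(1+n^2-z-2q)-\tfrac z2A,\\
\ell_1h_2+\ell_{2n}B_2&=\tfrac14(1-n^2-z-2q)-(n^2+\tfrac z2)A,\\
-h_0+\tfrac14(1-3n^2)&=\hat\beta\big(h_0+B_0+\tfrac14(2-q)\big),\\
(4n^2-1)h_2+\tfrac14(1-n^2)&=\hat\beta\big(h_2+B_2+\tfrac14(2-q)\big).
\end{aligned}
\end{equation}
With $\bar h=h_0+h_2/2$, the coefficients of $\eps^3\cos n\theta$ give
\begin{align}
\ell_nC_1={}&-\big(z+2q-1+(n^2+z)A\big)\bar h+n^2(1+A)h_2-zB_0-(n^2+\tfrac z2)B_2\nonumber\\
&-\tfrac34zA+\tfrac18\big((n^2+3z)\ell_1+n^2+1-4q-4z-zq\big),\label{third}\\
\omega_n={}&(1-n^2)\bar h-3n^2h_2-\tfrac18(3n^4-4n^2+1)\nonumber\\
&-\hat\beta\Big(\bar h+\tfrac18(z+2q)+\tfrac38(n^2+z)A+\ell_0B_0+\tfrac12\ell_{2n}B_2+C_1\Big).\label{omegan}
\end{align}

\medskip\noindent\emph{A pole of the rational function.} Fix $z>0$ and regard $\ell_n$ as a free variable. Through \eqref{rec} and \eqref{second}--\eqref{omegan}, $\omega_n$ becomes a rational function of $\ell_n$ over $\mathbb Q(z)$. We show that it has a pole at $\ell_n=0$.

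Start from $\ell_n=0$ and run \eqref{rec} in both directions. This gives finite values with $\ell_k>k$ for $k<n$, and $\ell_k<-k$ for $k>n$. In particular, $\ell_0>0$, $q>2$ and $\ell_{2n}<0$ at this point. As $\ell_n\to0$, we therefore have $|A|\to\infty$, $\hat\beta\to0$ and $\hat\beta A\to n^2-1$. Eliminating $B_0$ and $B_2$ from \eqref{second} shows that $h_0$ and $h_2$ have finite limits, and that
\[
\frac{B_0}A\to-\frac q2,\qquad \frac{B_2}A\to y:=-\frac{n^2+z/2}{\ell_{2n}}>0 .
\]
The limits, which we denote by the same letters, are
\[
h_0=\frac{1-3n^2}4+\frac{(n^2-1)q}2,\qquad h_2=\frac{n^2-1}{4n^2-1}\Big(\frac14+y\Big).
\]
In \eqref{omegan}, all terms except $-\hat\beta C_1$ stay bounded. Dividing \eqref{third} by $A$, we find
\[
\lim_{\ell_n\to0}\frac{\ell_n\omega_n}{n^2-1}=n^2\Big(h_0-\frac{h_2}2+y\Big)+z\Big(h_0+\frac34-\frac q2+\frac{h_2+y}2\Big).
\]
Since $q>2$ and $n\ge2$,
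\[
h_0>\frac{n^2-3}4\ge\frac14,\qquad 0<h_2<\frac1{16}+\frac y4,\qquad h_0+\frac34-\frac q2>\frac{n^2}4-1\ge0 .
\]
Both brackets are positive, so the rational function is not identically zero. \qed

\end{document}
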